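\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Abs}{\mathrm{Abs}}
\newcommand{\Mis}{\mathrm{Mis}}

\title{Tight Regret Exponents for Oracle-Based Contextual Bandits\\
Beyond I.I.D.\ Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal regret exponent of oracle-based contextual bandits when
the contexts form an arbitrary known sequence, or come from any process that the
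learner can simulate, and the mean costs are modeled by a class of $N$ functions.
The answer depends on the offline oracle. With a classification oracle, we give a
polynomial-time algorithm with regret $\tilde O(\sqrt{KT}\log N)$ for $K$ actions
and $T$ rounds. An adaptive adversary may move the costs away from the model, at
an additive price of $\tilde O(\sqrt{T\Err})$, where $\Err$ is the unknown total
squared deviation. With a least-squares oracle, or an oracle for arbitrary convex
losses, the optimal exponent is $3/4$. This lower bound holds with two actions,
full information, an exact model and $\log N=\mathrm{polylog}(T)$, although the
same oracle gives $\sqrt T$ regret when the contexts are i.i.d.
\end{abstract}

\section{Introduction}

In a contextual bandit problem a learner repeatedly sees a context, picks one of
$K$ actions, and observes the cost of that action alone. In applications the
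contexts are seldom i.i.d. Patients arrive according to a schedule, demand
follows the seasons, and one user generates a run of related requests. Such
dependence is statistically harmless. Given $N$ policies, or $N$ candidate models
of the costs, exponential weights yields regret $O(\sqrt{KT\log N})$ on every
context sequence~\cite{auer02,fr20}. Its running time, however, is linear in $N$.

Oracle-based algorithms avoid this cost by reaching the class only through an
offline learning routine. For i.i.d.\ contexts their theory is now essentially
complete. Square-root regret is attained with a policy optimization oracle when
the costs are stochastic~\cite{agarwal14}, and with a least-squares oracle when
the class contains the mean cost function~\cite{slx22,qz26}. Recently Banihashem
and Hajiaghayi~\cite{bh26} attained it for adversarial costs as well. These
analyses use other samples from the context distribution as stand-ins for the
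current context. At the opposite extreme, Hazan and Koren~\cite{hk16} showed that
an optimization oracle does not make fully adversarial learning tractable.

Between the two lies the \emph{transductive} setting, where the context sequence
is arbitrary but known in advance. More generally, the learner may have a
simulator for the future contexts~\cite{vsgr26}. For transductive bandits,
Rakhlin and Sridharan~\cite{rs16} obtained regret of order $T^{3/4}$. Syrgkanis,
Luo, Krishnamurthy and Schapire~\cite{slks16} lowered this to $T^{2/3}$, and they
asked whether $\sqrt T$ is possible and what role transductivity plays. To our
knowledge, no exponent below $2/3$ has been published for general classes in this
setting, even when the costs follow a model in the class. The standard way to
exploit a model is the reduction to online regression of Foster and
Rakhlin~\cite{fr20}. To give $\sqrt T$ regret it needs logarithmic prediction
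error, and Wu~\cite{wu26} has shown that polynomially many oracle calls cannot
provide this, even for noiseless binary labels on a known sequence.

In this paper we find the optimal exponent for the model-based problem, under
both of the offline oracles in common use. The first oracle solves weighted
classification problems, or equivalently minimizes arbitrary losses. With it we
obtain regret
\[
\tilde O\big(\sqrt{KT}\,\log N+\sqrt{T\Err}\big)
\]
for every context process that can be simulated (Theorem~\ref{thm:upper}). The
costs may be chosen by an adaptive adversary, and $\Err$ is their total squared
distance from the best model. The second oracle minimizes convex losses, and
includes least-squares and logistic regression. With it, every learner that makes
polynomially many calls has regret at least $T^{3/4-\delta}$ on some transductive
instance with $\Err=0$, for any $\delta>0$ (Theorem~\ref{thm:lower}). Known
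techniques attain the exponent $3/4$. Thus knowledge of the contexts can replace
the i.i.d.\ assumption for a classification oracle, but not for a regression
oracle. We do not settle the model-free version of the question
in~\cite{slks16}, which asks for $\sqrt T$ regret against an arbitrary policy
class on a known sequence.

Our algorithm builds on the relaxation framework~\cite{rss12,rs16} and on the
sparse Rademacher perturbation of~\cite{slks16}. It does not feed cost estimates
to the relaxation. It uses the relaxation to decide when to \emph{abstain} from
predicting a cost, and it updates the relaxation only with occasional
counterexamples, found afterwards by offline regression. A point on which one
predictor abstains is handed to another that explores twice as often. Trading
mistakes for abstentions is an old idea~\cite{szb10,ghms23}, as is the layered
elimination of actions~\cite{auer02b} that we place on top. The new part is an
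oracle-based predictor whose trade-off is strong enough for every stage of this
cascade to cost about $\sqrt T$. We present it in Section~\ref{sec:upper} and
count its oracle calls in Section~\ref{sec:efficiency}.

The lower bound, in Section~\ref{sec:lower}, hides the true model behind a small
recursive family of decoys. The closest precedent is the work of Wu~\cite{wu26},
who composes hard binary prediction problems while keeping the class small. With
full information, binary classes cannot force regret above $O(\sqrt{T\log N})$.
We get past that limit by hiding information at smaller and smaller amplitudes,
which a convex loss cannot magnify.

\section{Model and Preliminaries}\label{sec:model}

\paragraph{Basic notation.}
We write $[K]=\{1,\dots,K\}$ and $x_{1:t}=(x_1,\dots,x_t)$. Logarithms are
natural, $K,T,N\ge2$, and $n=KT$. The notation $\tilde O$ hides powers of
$\log n$.

\paragraph{Contextual online learning.}
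A sequence $x_{1:T}$ is drawn from an arbitrary joint distribution $\mathcal D$,
independently of all other randomness, and is revealed one context per round. The
learner can sample $x_{t+1:T}$ from $\mathcal D(\cdot\mid x_{1:t})$. We call such
contexts \emph{simulatable}. The transductive setting is the case in which
$\mathcal D$ is a point mass.

In round $t$ an adversary, who sees the past and $x_t$, picks a distribution on
$[0,1]^K$ with mean $\mu_t$. The learner picks an action $\hat y_t\in[K]$. A cost
vector $c_t$ is drawn independently from the adversary's distribution, and the
learner observes $c_t(\hat y_t)$. We compare with the best action in every round:
\[
\Reg=\sum_{t=1}^T\Big(\mu_t(\hat y_t)-\min_a\mu_t(a)\Big).
\]
In expectation this is at least the regret against any fixed policy. The learner
has a class $\F$ of at most $N$ functions from context--action pairs to $[0,1]$.
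The \emph{misspecification} is
\[
\Err=\min_{f\in\F}\ \E\sum_{t=1}^T\sum_{a=1}^K\big(\mu_t(a)-f(x_t,a)\big)^2,
\]
and $f^*$ denotes a minimizer. The problem is \emph{realizable} if $\Err=0$. The
learner knows $K$, $T$ and $N$, but not $\Err$.

\paragraph{Optimization oracles.}
The class is available only through one of two oracles.
\begin{itemize}
\item A \emph{classification oracle} takes tuples $(x_j,a_j,\theta_j,w_j)$ with
real thresholds and weights. It returns the value
$\max_{f\in\F}\sum_j w_j\ind\{f(x_j,a_j)\ge\theta_j\}$. For the class of
functions $\ind\{a\ne\pi(x)\}$, $\pi\in\Pi$, this is the value oracle
of~\cite{rs16,slks16}.
\item A \emph{convex oracle} takes tuples $(x_j,a_j,\ell_j)$ with convex
functions $\ell_j$. It returns a function $f\in\F$ that minimizes
$\sum_j\ell_j(f(x_j,a_j))$, with ties broken by a fixed ordering of $\F$. This
covers weighted least squares~\cite{fadls18,slx22} and the oracle
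of~\cite{vbrs26}.
\end{itemize}
When we use the classification oracle, we round every $f$ down to a multiple of
$1/n$. This increases $\sqrt{\Err}$ by at most $1$. Any function of a rounded
value is a linear combination of threshold indicators. Hence one call computes
$\max_f\sum_j v_j(f(x_j,a_j))$ for arbitrary functions $v_j$.

\subsection{Relaxations and random playout}
A relaxation is a potential function in which the unknown future is replaced by
random noise~\cite{rss12}. Its initial value is a Rademacher average. We use the
following consequence of Massart's finite class bound and Jensen's inequality.

\begin{lemma}[{\cite[Lemma~2]{slks16}}]\label{lem:rad}
Let $\sigma_1,\dots,\sigma_n$ be independent vectors of independent uniform
signs, and let $Z_1,\dots,Z_n$ be Bernoulli$(\rho)$ variables independent of
them. If each of $N$ functions $f$ selects a fixed coordinate $b_i(f)$ of each
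$\sigma_i$, then
$\E\max_f\sum_i Z_i\sigma_i(b_i(f))\le\sqrt{2\rho n\log N}$.
\end{lemma}

\section{A Square-Root Regret Algorithm}\label{sec:upper}

We first build a predictor for a fixed and known sequence $x_{1:T}$. List the
pairs $(t,a)$ in lexicographic order, call them \emph{points} $i=1,\dots,n$, and
write $z_i=(x_t,a)$. The predictor has an accuracy $\eps\in[\frac1{2T},1]$ and a
sampling rate $q\in[\frac1{\eps\sqrt n},1]$.

In each round, some of the points of that round are \emph{offered} to the
predictor, possibly adaptively. It answers each offer with a number $p_i$ or
abstains. At the end of the round it observes the cost of at most one offered
point. Conditionally on everything so far, each offered point is the observed one
with probability exactly $q$. An answer is a \emph{mistake} if
$|p_i-f^*(z_i)|\ge3\eps$. Let $\Mis$ and $\Abs$ be the total numbers of mistakes
and abstentions.

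Set
\[
\beta=\log(Nn^3),\qquad \rho=q^2\eps^2/\beta,\qquad
b_i(f)=\lfloor f(z_i)/\eps\rfloor .
\]
We call $b_i(f)$ the \emph{bin} of $f$ at $i$. For an integer-valued score $S$ on
$\F$, and with $Z$ and $\sigma$ as in Lemma~\ref{lem:rad}, our relaxation is
\begin{equation}\label{eq:rel}
\Rel_i(S)=\E\max_{f\in\F}\Big(S(f)+\sum_{j>i}Z_j\,\sigma_j(b_j(f))\Big).
\end{equation}
A \emph{playout at $i$} is a draw of $(Z,\sigma)_{i+1:n}$. Its \emph{leaders} are
the maximizers in~\eqref{eq:rel}, and their bins at $i$ are its \emph{leading
bins}. The playout is \emph{tied} if it has at least two leading bins.

\begin{lemma}\label{lem:rel}
For every integer-valued $S$, every $W:\F\to\{0,1\}$ and every point $i$,
\begin{align}
\Rel_{i-1}(S)-\Rel_i(S)&\ge\tfrac\rho2\Pr[\text{a playout at $i$ is tied}],
\label{eq:release}\\
\Rel_i(S+W)-\Rel_i(S)&=\Pr[\text{a playout at $i$ has a leader $f$ with }W(f)=1].
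\label{eq:vote}
\end{align}
In particular, $\Rel_i(S)$ is nonincreasing in $i$.
\end{lemma}
\begin{proof}
Fix a playout at $i$ and add the term $Z_i\sigma_i(b_i(f))$. The maximum changes
by at least $Z_i\max_b\sigma_i(b)$, where $b$ ranges over the leading bins. This
has mean $0$ if there is one leading bin, and mean at least $\rho/2$ otherwise.
That proves~\eqref{eq:release}. All scores are integers, so every function that
is not a leader is behind by at least $1$. Adding $W$ therefore raises the
maximum by $1$ if some leader has $W(f)=1$, and leaves it unchanged otherwise.
\end{proof}

Algorithm~\ref{alg:pred} is the predictor. It abstains only when ties are
frequent, and then~\eqref{eq:release} pays for the abstention. Otherwise it
predicts a bin such that a vote against this bin, in either direction, would
raise the relaxation by less than one. It casts a vote only after regression has
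found many points on which it was probably wrong.

\begin{algorithm}[t]
\caption{A predictor with abstentions}\label{alg:pred}
\begin{algorithmic}
\STATE {\bfseries Input:} contexts $x_{1:T}$, accuracy $\eps$, sampling rate $q$.
\STATE Set $S\equiv0$ and $D=\emptyset$.
\FOR{each round $t\in[T]$}
 \FOR{each offered point $i$}
  \STATE Draw $\lceil C\log n\rceil$ playouts at $i$, for a large absolute
  constant $C$.
  \STATE Look for a bin $b$ such that at most $3/5$ of the playouts have a
  leading bin above $b$, and at most $3/5$ have a leading bin below $b$.
  \STATE If there is one, set $\hat b_i=b$ and answer $p_i=b\eps$. Otherwise
  abstain.
 \ENDFOR
 \STATE If the cost of an answered point is observed, add the point and its cost
 to $D$.
 \STATE Let $\hat f\in\F$ be a least-squares fit to $D$. Call $i\in D$ a
 \emph{suspect} if $|\hat f(z_i)-p_i|\ge2\eps$.
 \IF{there are at least $48\beta/\eps^2$ suspects}
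  \STATE Pick a suspect $i$ uniformly at random.
  \STATE Let $W(f)=\ind\{b_i(f)>\hat b_i\}$ if $\hat f(z_i)>p_i$, and
  $W(f)=\ind\{b_i(f)<\hat b_i\}$ otherwise.
  \STATE Cast the \emph{vote} $S\leftarrow S+W$, and reset $D\leftarrow\emptyset$.
 \ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:pred}
Let $H_\eps=\beta\sqrt n/\eps+\Err/\eps^2$. Algorithm~\ref{alg:pred} satisfies
\[
\E[\Mis]=O(H_\eps)\qquad\text{and}\qquad q\,\E[\Abs]=O(H_\eps).
\]
The same holds if $x_{1:T}$ is drawn from $\mathcal D$ and given to the predictor
in advance.
\end{lemma}
\begin{proof}
All conditional probabilities below include $x_{1:T}$ in the conditioning. Let
$V$ be the number of votes and $S_{\rm end}$ the final score. The votes cut the
rounds into $V+1$ \emph{epochs}, the last of which has no vote and may be empty.
For a point $i=(t,a)$ let $e_i=\mu_t(a)-f^*(z_i)$. Let $\Xi$ be the sum of
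$e_i^2$ over all observed points, so that $\E\,\Xi\le q\Err$.

\paragraph{Growth of the relaxation.}
At an offered point, consider the events that a playout is tied, that it has a
leading bin above $b$, and that it has one below $b$, for all bins $b$. By
Hoeffding's inequality and a union bound, with probability at least $1-1/n$ all
their empirical frequencies, at all offered points, are within $1/15$ of their
probabilities. Assume this for now.

Suppose the predictor abstains at $i$. Let $b$ be the smallest bin such that at
most $3/5$ of the playouts have a leading bin above $b$. Since the predictor
abstains, more than $3/5$ have a leading bin below $b$, and so $b\ge1$. By
minimality, more than $3/5$ have a leading bin that is at least $b$. Hence more
than $1/5$ of the playouts are tied, and the probability of a tie is at least
$2/15$. By~\eqref{eq:release}, the relaxation drops by at least $\rho/15$ at $i$.

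Now take an epoch that covers the points $u+1,\dots,u'$, has score $S$, contains
$m$ abstentions, and ends with a vote $W$ at point $i$. We bound the new value of
the relaxation in two ways. First, we may evaluate the vote at the time when the
prediction was made. By monotonicity, \eqref{eq:vote} and the choice of
$\hat b_i$,
\[
\Rel_{u'}(S+W)\le\Rel_i(S+W)\le\Rel_i(S)+\tfrac35+\tfrac1{15}
\le\Rel_u(S)+\tfrac23 .
\]
Second, since $W\le1$,
\[
\Rel_{u'}(S+W)\le\Rel_{u'}(S)+1\le\Rel_u(S)+1-\rho m/15 .
\]
Averaging the two bounds, the epoch raises the relaxation by at most
$5/6-\rho m/30$. The last epoch lowers it by at least $\rho/15$ per abstention.
We sum over epochs and use $\Rel_n(S_{\rm end})\ge S_{\rm end}(f^*)$ and
Lemma~\ref{lem:rad}. This gives
\begin{equation}\label{eq:up}
S_{\rm end}(f^*)\le\sqrt{2\rho n\log N}+\tfrac56V-\tfrac{\rho}{30}\Abs .
\end{equation}
On the excluded event, \eqref{eq:up} fails by at most $n$. So it holds in
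expectation after adding $1$ to the right side.

\paragraph{Reliability of the votes.}
Let $\eta_i=c_t(a)-\mu_t(a)$ be the noise at an observed point. It is
conditionally centered and lies in an interval of length one. Fix $f\in\F$ and an
interval of rounds, and put $\Delta_i=f(z_i)-f^*(z_i)$. Summing over the answered
and observed points of the interval, Hoeffding's lemma gives
$\E\exp(\sum\Delta_i\eta_i-\frac18\sum\Delta_i^2)\le1$. There are at most $NT^2$
choices of function and interval. So with probability at least $1-1/n$, all of
them satisfy $\sum\Delta_i\eta_i\le\frac18\sum\Delta_i^2+\beta$. Assume this for
now.

For $f=\hat f$, optimality of the fit gives
\[
\sum_D\Delta_i^2\le2\sum_D\Delta_i(\eta_i+e_i)
\le\tfrac14\sum_D\Delta_i^2+2\beta+\tfrac14\sum_D\Delta_i^2+4\sum_De_i^2 .
\]
Call $i\in D$ \emph{unreliable} if $|\hat f(z_i)-f^*(z_i)|>\eps$. Then in every
round
\begin{equation}\label{eq:unreliable}
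\#\{\text{unreliable points of }D\}\le\Big(4\beta+8\sum_De_i^2\Big)\Big/\eps^2 .
\end{equation}
At a reliable suspect, $f^*(z_i)$ is at distance at least $\eps$ from $p_i$, on
the same side as $\hat f(z_i)$. A vote there has $W(f^*)=1$. When a vote is cast,
the fraction of suspects that are unreliable is at most
$\frac1{12}+\frac1{6\beta}\sum_De_i^2$. The suspect is chosen uniformly, so the
expected number of votes with $W(f^*)=0$ is at most the expected sum of these
fractions. On the excluded event that sum is at most $n$. Therefore
\[
\E\,S_{\rm end}(f^*)\ge\tfrac{11}{12}\E V-\frac{q\Err}{6\beta}-1 .
\]
Combine this with~\eqref{eq:up}, and recall that $\log N\le\beta$ and
$q\eps\sqrt n\ge1$. We obtain
\begin{equation}\label{eq:master}
\tfrac1{12}\E[V+1]+\tfrac\rho{30}\E[\Abs]
\le\sqrt2\,q\eps\sqrt n+\frac{q\Err}{6\beta}+3
=O\big(q\eps^2H_\eps/\beta\big).
\end{equation}
Since $\rho=q^2\eps^2/\beta$, this proves the bound on abstentions.

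\paragraph{Mistakes.}
In each epoch, consider the last round that ends without a vote, if there is one.
At that time every mistake in $D$ is a suspect or is unreliable, and there are
fewer than $48\beta/\eps^2$ suspects. The epoch contains at most one other
observed point. By~\eqref{eq:unreliable}, the total number of observed mistakes
is at most $(53\beta(V+1)+8\Xi)/\eps^2$. On the excluded event it is at most $n$.
Each mistake is observed with probability $q$, so
\[
q\,\E[\Mis]\le\big(53\beta\,\E[V+1]+8q\Err\big)/\eps^2+1=O(qH_\eps),
\]
where the last step uses~\eqref{eq:master}.
\end{proof}

In Lemma~\ref{lem:pred} the bound on mistakes does not depend on $q$. Moreover,
the abstentions are few enough that we can afford to sample them at rate $2q$.
Algorithm~\ref{alg:bandit} exploits both facts. It has $L=\lceil\log_2T\rceil$
levels, with accuracies $\eps_l=2^{-l}$ and initial rates
$q_l=1/(\eps_l\sqrt n)$. For each level $l$ and each rate
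$q\in\{q_l,2q_l,4q_l,\dots\}$ with $q\le1$, it keeps a \emph{record} of the
offers made to, and the costs observed by, a predictor $(l,q)$.

The algorithm does not know the future contexts, so it obtains answers by
\emph{replay}. For each offer it draws a new continuation from
$\mathcal D(\cdot\mid x_{1:t})$. It then runs Algorithm~\ref{alg:pred} from the
start on the completed sequence and the record, with fresh randomness, and takes
the answer to the current offer.

\begin{algorithm}[t]
\caption{The contextual bandit algorithm, round $t$}\label{alg:bandit}
\begin{algorithmic}
\STATE Observe $x_t$ and set $A_1=[K]$.
\FOR{each level $l=1,\dots,L$}
 \FOR{each $a\in A_l$, in increasing order}
  \FOR{$q=q_l,2q_l,4q_l,\dots$, until an answer $p_l(a)$ is obtained}
   \STATE Request a \emph{ticket} $(l,q,a)$ of mass $q$.
   \STATE If the tickets of level $l$ would then have total mass above $1/L$,
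   refuse the request and \textbf{stop} all three loops.
   \STATE Otherwise issue the ticket and offer $(t,a)$ to predictor $(l,q)$, by
   replay.
  \ENDFOR
 \ENDFOR
 \STATE Set
 $A_{l+1}=\{a\in A_l:\ p_l(a)\le\min_{a'\in A_l}p_l(a')+6\eps_l\}$.
\ENDFOR
\STATE Select at most one issued ticket, each with probability equal to its mass.
\STATE If $(l,q,a)$ is selected, play $a$ and add $c_t(a)$ to the record of
$(l,q)$.
\STATE If none is selected, play any action in the last set $A_l$ that was formed.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For all simulatable contexts and every adaptive adversary,
Algorithm~\ref{alg:bandit} satisfies
\[
\E[\Reg]=O\Big(\sqrt{KT}\,\log(NKT)\log^3(KT)+\sqrt{T\Err}\,\log^2(KT)\Big).
\]
\end{theorem}
\begin{proof}
The tickets issued in a round have total mass at most one, so the algorithm is
well defined. A point offered to $(l,q)$ has its cost added to that record with
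probability exactly $q$.

\paragraph{Removing the simulator.}
Fix $(l,q)$. For the analysis, run one copy of Algorithm~\ref{alg:pred} on the
true sequence $x_{1:T}$ and on the record of $(l,q)$. This copy has its own
randomness and no influence on play. Lemma~\ref{lem:pred} applies to it.

Condition on the history of Algorithm~\ref{alg:bandit} at the moment of an offer
in round $t$. The true future contexts have law $\mathcal D(\cdot\mid x_{1:t})$,
and the randomness of the copy is independent of them and of this history. So the
answer of the copy has the same conditional law as the replayed answer. Whether
an answer is a mistake or an abstention depends only on the answer and the
current point. Hence the bounds of Lemma~\ref{lem:pred} also hold for the
replayed answers.

Let $M_{t,l}$ be the number of mistakes at level $l$ in round $t$. Let $d_{t,l}$
be the total mass requested there, including a refused request. A request of mass
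$q>q_l$ follows an abstention of predictor $(l,q/2)$, and there are at most $n$
requests of mass $q_l$. Each level has $O(\log n)$ predictors, and
$nq_l\le H_{\eps_l}$. Therefore
\begin{equation}\label{eq:levels}
\E\sum_t(M_{t,l}+d_{t,l})=O(H_{\eps_l}\log n).
\end{equation}

\paragraph{One round.}
Let $\gamma_t(a)=f^*(x_t,a)-\min_{a'}f^*(x_t,a')$. Suppose that $A_l$ is formed
and that no mistake occurs at the levels before $l$. Then $A_l$ contains an
action with $\gamma_t=0$, and all its actions have $\gamma_t\le24\eps_l$. This is
clear for $l=1$. If it holds for $l$ and all answers at level $l$ are within
$3\eps_l$ of $f^*$, then an optimal action survives and every survivor has gap at
most $12\eps_l=24\eps_{l+1}$.

Fix $l_0\in\{0,\dots,L\}$. Let $l^*$ be the first level in $[l_0]$ at which a
mistake or a stop occurs, and let $l^*=l_0+1$ if there is none. The action played
lies in $A_{l^*}$, unless a ticket of an earlier level is selected. A stop at
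level $l$ implies $Ld_{t,l}>1$. So the mean of $\gamma_t(\hat y_t)$ over the
selection of the ticket is at most
\[
24\eps_{l^*}+24\sum_{l<l^*}\eps_ld_{t,l}
\le12\eps_{l_0}+24\sum_{l=1}^{l_0}\eps_l\,(M_{t,l}+Ld_{t,l}).
\]

\paragraph{Regret bound.}
Summing over rounds and applying~\eqref{eq:levels},
\[
\E\sum_t\gamma_t(\hat y_t)\le12T\eps_{l_0}
+O(\log^2n)\sum_{l=1}^{l_0}\Big(\beta\sqrt n+\frac{\Err}{\eps_l}\Big).
\]
Let $l_0$ be the largest $l\in[L]$ with $\eps_l\ge\sqrt{\Err/T}$, or $0$ if there
is none. Then $T\eps_{l_0}\le1+2\sqrt{T\Err}$ and
$\sum_{l=1}^{l_0}\Err/\eps_l\le2\sqrt{T\Err}$. Finally, $\Reg$ exceeds
$\sum_t\gamma_t(\hat y_t)$ by at most $2\sum_t\max_a|\mu_t(a)-f^*(x_t,a)|$. By
Cauchy--Schwarz, this has expectation at most $2\sqrt{T\Err}$.
\end{proof}

The dependence on $K$ and $T$ is optimal up to logarithms, because stochastic
$K$-armed bandits are a special case~\cite{auer02}. The proof uses $N$ only as a
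bound on the number of distinct rounded functions on $x_{1:T}$. By Sauer's lemma,
the theorem therefore extends to infinite classes of pseudo-dimension $d$, with
$O(d\log n)$ in place of $\log N$.

\section{Computational Efficiency}\label{sec:efficiency}

We now check that values returned by the oracle suffice to run the algorithm.

\begin{lemma}
Algorithm~\ref{alg:bandit} can be run with $\mathrm{poly}(K,T)$ arithmetic
operations, simulator calls and calls to a classification oracle. Each oracle
call has size $\mathrm{poly}(K,T)$.
\end{lemma}
\begin{proof}
The objective of a playout is a sum of functions of single values $f(z_j)$, so
one call finds its maximum. A bin $b$ is leading exactly when adding
$\ind\{b_i(f)=b\}$ raises this maximum by one. A playout therefore takes $O(T)$
calls.

The least-squares fit is needed only on the points of $D$. Start with the
negative squared error as the objective, and visit these points in turn. At point
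$i$, find a multiple $\theta$ of $1/n$ such that adding $\ind\{f(z_i)=\theta\}$
raises the maximum by exactly one, and keep this term. The new maximizers are the
old maximizers with $f(z_i)=\theta$. After $O(nT)$ calls we know the values of
one least-squares fit on all of $D$.

A replay involves $O(n\log n)$ playouts and at most $T$ fits. The whole game
involves $O(n\log^2n)$ replays.
\end{proof}

\section{A Barrier for Convex Oracles}\label{sec:lower}

The perturbation in~\eqref{eq:rel} is not a convex function of $f(z_j)$. We now
show that some non-convexity is unavoidable.

\begin{theorem}\label{thm:lower}
For every $\delta>0$ there is a constant $C_\delta$ such that the following holds
for all large $T$. Consider any randomized learner that makes at most
$T^{\log T}$ calls to a convex oracle. It may use unlimited computation and may
observe the whole cost vector after each round. There is a realizable
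transductive instance with $K=2$ and $\log N\le(\log T)^{C_\delta}$ on which
\[
\E[\Reg]\ge T^{3/4-\delta}.
\]
\end{theorem}

We construct a random instance. Set
\[
r=\lceil2\log^2T\rceil,\quad s=\lceil\log^4T\rceil,\quad
B=s^{\lceil1/\delta\rceil},\quad \alpha=(8Bs)^{-1/2},\quad
R=\lceil e^{2s}\rceil .
\]
Let $J$ be the largest integer with $T_0:=(8B^2s)^J\le T$. For large $T$ we have
$1\le J\le\log T$ and $T_0=T^{1-o(1)}$. The contexts are $x_t=t$. A vector
$g\in[-1,1]^{T_0}$ stands for the function
\[
f_g(t,1)=\tfrac12,\qquad f_g(t,2)=\tfrac12+\tfrac14g_t,
\]
with $g_t=0$ for $t>T_0$. A call to the convex oracle then maximizes
$v(g)=\sum_tv_t(g_t)$ for some concave functions $v_t$. For a vector defined on
only some of the rounds, $v$ denotes the sum over those rounds.

\paragraph{The target.}
Let $P_J$ be uniform on $\{\pm\alpha^J\}$. For $j<J$, a draw from $P_j$ equals
$\alpha^j$ or $-\alpha^j$ with probability $1/4$ each, and is otherwise a draw
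from $P_{j+1}$. Every atom of $P_j$ has mass at least $2^{-J-1}$. The target
$g^*$ has i.i.d.\ coordinates with law $P_0$. Action $1$ always costs $1/2$.
Action $2$ has independent Bernoulli costs with means $f_{g^*}(t,2)$.

\paragraph{The decoys.}
Arrange $[T_0]$ in a complete $B$-ary tree of intervals with depth $J$. Each leaf
has $\alpha^{-2J}$ rounds. For a node $I$ at depth $j$, let
$U_I=\{t\in I:|g^*_t|\le\alpha^j\}$. A \emph{decoy for $I$} is a random vector on
$I$ that equals $g^*$ outside $U_I$ and has new i.i.d.\ $P_j$ coordinates on
$U_I$. Let $E_I$ be a list of $R$ decoys for $I$. All decoys are drawn
independently given $g^*$.

The \emph{data} of $I$ are $U_I$, the values of $g^*$ on $I\setminus U_I$, and
$E_I$. Given the data of $I$ and of any nodes that are not below $I$, and given
$g^*$ outside $I$, the coordinates of $g^*$ on $U_I$ are i.i.d.\ with law $P_j$.

\paragraph{The class.}
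The \emph{frontier} of a leaf $\lambda$ consists of $\lambda$ and the maximal
nodes that lie entirely after $\lambda$. It has at most $JB$ nodes. Let
$\G_\lambda$ contain all vectors that agree with $g^*$ before $\lambda$ and agree
with some member of $E_I$ on each frontier node $I$. The class lists the sets
$\G_\lambda$ from the first leaf to the last, each ordered by the indices of its
decoys, and ends with $g^*$. Its size is at most $B^JR^{JB}+1$. Hence
$\log N=O(JBs)\le(\log T)^{C_\delta}$.

The children of a node together offer $R^B$ combinations of decoys, while the
node has only $R$ decoys of its own. The next lemma is the reason that a convex
oracle nevertheless prefers the node's own decoys.

\begin{lemma}\label{lem:hide}
Condition on the data of an internal node $I$, and fix concave functions $v_t$.
There is a number $\theta$ such that
\begin{enumerate}
\item[(a)] $\sum_{I'\text{ child of }I}\ \max_{g\in E_{I'}}v(g)\le\theta$ with
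probability at least $1-3e^{-r}$, and
\item[(b)] a new decoy $g$ for $I$ has $v(g)\ge\theta$ with probability greater
than $e^{-s}$.
\end{enumerate}
\end{lemma}
\begin{proof}
All the vectors involved agree outside $U_I$, so we ignore those coordinates. Let
$I$ have depth $j$. Subtracting constants, assume $v_t(0)=0$, and put
$w_t=\max\{|v_t(\alpha^j)|,|v_t(-\alpha^j)|\}$. For $\kappa\in[0,1]$ and
$u=\pm\alpha^j$, concavity gives
$\kappa v_t(u)\le v_t(\kappa u)\le-\kappa v_t(-u)$. Consequently
\begin{equation}\label{eq:convex}
|v_t(u)|\le\alpha w_t\qquad\text{whenever }|u|\le\alpha^{j+1}.
\end{equation}
This is our only use of convexity.

Let $k=216^2r$ and $h=128k$. Call the $h$ coordinates with the largest $w_t$
\emph{heavy} and the others \emph{light}. If $|U_I|<h$, first add dummy
coordinates with $v_t\equiv0$. Let $w$ be the smallest $w_t$ among the heavy
coordinates, and let $m_t$ be the maximum of $v_t$ on the support of $P_j$.
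Define
\[
\Lambda^2=\sum_{\rm light}w_t^2,\qquad
\nu=\sum_{\rm light}\E_{P_j}v_t,\qquad
\theta=\sum_{\rm heavy}m_t-8kw+\nu+3\sqrt r\,\Lambda .
\]

\emph{Part (a), heavy coordinates.}
Say that $t$ is \emph{spoiled} if every decoy of the child that contains $t$ has
$v_t\le m_t-w_t/2$. There are two cases. If $v_t(u)=w_t$ for some
$u=\pm\alpha^j$, then $m_t\ge w_t$, and by~\eqref{eq:convex} the coordinate is
spoiled whenever $|g_t^*|<\alpha^j$. Otherwise $v_t(u)=-w_t$ for some
$u=\pm\alpha^j$. Then $m_t\ge-\alpha w_t$, and the coordinate is spoiled whenever
$g^*_t=u$. These sufficient events are independent, and each has probability at
least $1/4$. Except with probability $e^{-h/32}\le e^{-r}$, at least $h/8$ of
them occur. The heavy coordinates then contribute at most
$\sum m_t-hw/16=\sum m_t-8kw$, for every choice of the children's decoys.

\emph{Part (a), light coordinates.}
Let $Y_t=v_t(g_t^*)$ if $|g^*_t|=\alpha^j$, and $Y_t=\E_{P_{j+1}}v_t$ otherwise.
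These variables are independent, satisfy $|Y_t|\le w_t$, and have total mean
$\nu$. By Hoeffding's inequality, $\sum Y_t\le\nu+\sqrt{2r}\,\Lambda$ except with
probability $e^{-r}$.

Now condition on $g^*$, and let $\Lambda_{I'}^2$ be the part of $\Lambda^2$ that
comes from the child $I'$. The light coordinates of a decoy for $I'$ have
expected value $\sum_{t\in I'}Y_t$. By~\eqref{eq:convex} and Hoeffding's
inequality, they exceed this by more than $\alpha\sqrt{8s}\,\Lambda_{I'}$ with
probability at most $e^{-4s}$. A union bound over all the children's decoys costs
$BRe^{-4s}\le e^{-r}$. By Cauchy--Schwarz, the excesses add up to at most
$\alpha\sqrt{8sB}\,\Lambda=\Lambda$. Since $\sqrt{2r}+1\le3\sqrt r$, part (a)
follows.

\emph{Part (b).}
A new decoy attains $m_t$ on all heavy coordinates with probability at least
$2^{-(J+1)h}$. On a light coordinate, $|v_t(g_t)|$ equals $w_t$ with probability
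at least $1/4$, and is at most $w_t/2$ with probability at least $1/2$. Comparing
two independent copies shows that $v_t(g_t)$ has variance at least $w_t^2/32$. It
is always within $2w$ of its mean. Apply Lemma~\ref{lem:anti} of the appendix
with $\tau\ge\Lambda/6$ and $b=2w$. With probability at least $64^{-k}$, the
light coordinates contribute at least
\[
\nu+\sqrt k\,\Lambda/72-8kw=\nu+3\sqrt r\,\Lambda-8kw .
\]
The heavy and light coordinates are independent, and
$2^{-(J+1)h}64^{-k}=e^{-O(\log^3T)}>e^{-s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a \emph{restricted game}, in which a call made during leaf $\lambda$
optimizes only over the \emph{visible} class
$\bigcup_{\lambda'\le\lambda}\G_{\lambda'}$. The visible class is determined by
$g^*$ before $\lambda$ and by the data of nodes that precede $\lambda$, contain
$\lambda$, or lie in its frontier. We ignore the rounds after $T_0$, which carry
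no regret.

\paragraph{Regret in the restricted game.}
A round $t$ of leaf $\lambda$ lies in $U_\lambda$ with probability $2^{-J}$. In
that case $g^*_t=\pm\alpha^J$, with a uniform sign that is independent of
everything the learner has seen before acting. Its expected regret in that round
is $\alpha^J/8$. We have $\alpha^{-4J}=T_0(8s)^J$ and
$(128s)^J\le s^{2J}\le T^\delta$. So the expected total regret is at least
\begin{equation}\label{eq:restricted}
\tfrac18\,2^{-J}\alpha^JT_0=\tfrac18\,T_0^{3/4}(128s)^{-J/4}
\ge T^{3/4-\delta/4-o(1)} .
\end{equation}
It remains to show that the restriction rarely changes an answer of the oracle.

\paragraph{The decoys form nets.}
Call $I$ \emph{good} if $E_I$ meets every set of the form $\{g:v(g)\ge\theta\}$
that a new decoy for $I$ hits with probability above $e^{-s}$. This is a property
of the data of $I$. Each coordinate takes at most $2(J+1)$ values. After encoding
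the values by indicators, these sets are halfspaces, and so they have VC
dimension $O(JT)$. For a family of VC dimension $d$, a sample of size
$O((d/\kappa)\log(1/\kappa))$ meets all members of mass above $\kappa$, with
probability at least $1-\kappa$~\cite{behw89}. We apply this with
$\kappa=e^{-s}$ and $R\ge e^{2s}$. There are at most $2T$ nodes, so all of them
are good except with probability $2Te^{-s}$.

\paragraph{One call.}
Fix a leaf $\lambda$ and a position in the sequence of calls made during
$\lambda$ in the restricted game. Let $v$ be that call. For each node $I$ that
equals $\lambda$ or lies entirely after it, we want
\begin{equation}\label{eq:dominate}
\max_{E_I}v\ \ge\
\begin{cases}
\sum_{I'\text{ child of }I}\max_{E_{I'}}v&\text{if $I$ is internal,}\\
v(g^*|_I)&\text{if $I$ is a leaf.}
\end{cases}
\end{equation}
Condition on the data of $I$, and suppose that $I$ is good.

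If $I$ lies after $\lambda$, then $v$ is independent of $g^*|_{U_I}$ and of the
decoys below $I$. For an internal node, Lemma~\ref{lem:hide}(b) and goodness give
$\max_{E_I}v\ge\theta$. By part (a), \eqref{eq:dominate} then fails with
probability at most $3e^{-r}$. For a leaf, $g^*|_I$ is distributed as a new
decoy. The set $\{g:v(g)>\max_{E_I}v\}$ has the form above, because the domain is
finite, and it misses $E_I$. So~\eqref{eq:dominate} fails with probability at
most $e^{-s}$.

If $I=\lambda$, the call may depend on $g^*|_{U_\lambda}$ through the costs. Let
$Q$ be the law of the restricted game when the costs of action $2$ on $U_\lambda$
are replaced by fair coins. Under $Q$ the previous argument applies, and the
failure probability is at most $e^{-s}$. The likelihood ratio of the true law to
$Q$ has second moment $(1+\alpha^{2J}/4)^{|U_\lambda|}\le2$ under $Q$. By
Cauchy--Schwarz, the true failure probability is at most
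$\sqrt{2e^{-s}}\le3e^{-r}$.

\paragraph{Comparing the two games.}
Suppose that~\eqref{eq:dominate} holds for all the nodes in question, and let $I$
be one of them. Partition $I$ into nodes in any way, and use on each part either
$g^*$ or one of the listed decoys of that part. By induction on the height of
$I$, the resulting vector has value at most $\max_{E_I}v$. Every member of the
class that is not visible agrees with $g^*$ before $\lambda$, and has this form
on each frontier node. Some member of $\G_\lambda$ therefore has at least the
same value, and it comes earlier in the ordering. So the true oracle gives the
same answer as the restricted one.

Take a union bound over leaves, calls and nodes. Run with the same randomness,
the two games coincide except with probability
\[
2Te^{-s}+T\cdot T^{\log T}\cdot2T\cdot3e^{-r}\le1/T .
\]
Their expected regrets thus differ by at most $1$. By~\eqref{eq:restricted}, the
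regret averaged over the random instance is at least $T^{3/4-\delta}$ for large
$T$. The same then holds for some fixed instance.
\end{proof}

Inequality~\eqref{eq:convex} also holds for every quadratic $v_t$ with
$v_t(0)=0$. So the theorem applies as well to a least-squares oracle that accepts
weights of both signs.

The exponent cannot be raised. The following bound combines random
playout~\cite{cbs11,rss12} with the reduction of~\cite{fr20}. It needs no new
idea, and we prove it in the appendix for completeness.

\begin{proposition}\label{prop:convex}
For realizable problems with simulatable contexts, a polynomial-time algorithm
with a convex oracle achieves $\E[\Reg]=O((KT)^{3/4}(\log N)^{1/4})$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

For realizable contextual bandits with known or simulatable contexts, the optimal
exponent of $T$ is $1/2$ with a classification oracle and $3/4$ with a convex
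oracle. With i.i.d.\ contexts both oracles give $1/2$. The optimal reductions to
offline regression therefore depend on more than the ability to foresee or
simulate the contexts.

The main question that we leave open is the model-free one of~\cite{slks16}: can a
policy optimization oracle give $\sqrt T\,\mathrm{poly}(K,\log N)$ regret against
the best policy, on a known context sequence with arbitrary costs fixed in
advance? Theorem~\ref{thm:upper} allows arbitrary costs, but it is useful only
when some model is close to them. Our bound is also a factor $\sqrt{\log N}$
above the statistical rate, because each vote is backed by its own uniform
convergence argument. Finally, the running time is a large polynomial, which we
have made no attempt to reduce.

\appendix

\section{Supplementary Lemma}

The following anti-concentration bound is of a standard kind.

\begin{lemma}\label{lem:anti}
Let $X_t$ be finitely many independent centered variables with $|X_t|\le b$ and
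total variance $\tau^2$. For every integer $k\ge1$,
\[
\Pr\Big[\sum_tX_t\ge\sqrt k\,\tau/12-4kb\Big]\ge64^{-k}.
\]
\end{lemma}
\begin{proof}
The case $\tau=0$ is trivial. If $0<\tau^2<2kb^2$, the threshold is below
$-2\tau$, and Chebyshev's inequality gives probability at least $3/4$.

Otherwise, split the variables into $k$ groups, each with variance at least
$\tau^2/(2k)\ge b^2$. This can be done greedily, since a group that has just
reached this variance has variance at most $\tau^2/k$. Leftover variables join
the last group. Let $G$ be the sum of one group and $\tau_G^2$ its variance. Then
$\E G^4\le3\tau_G^4+b^2\tau_G^2\le4\tau_G^4$. H\"older's inequality gives
$\E|G|\ge\tau_G^3/(\E G^4)^{1/2}\ge\tau_G/2$, so $\E\max\{G,0\}\ge\tau_G/4$. By
the Paley--Zygmund inequality, $\Pr[G\ge\tau_G/8]\ge1/64$. If this event occurs
for all $k$ groups, the total is at least
$k\tau/(8\sqrt{2k})\ge\sqrt k\,\tau/12$.
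\end{proof}

\section{Proof of Proposition~\ref{prop:convex}}

For numbers $u_j\in[-1,1]$ chosen below, define
\[
\Phi_t=\E\max_{f\in\F}\Big(-\sum_{j\le t}u_jf(x_j,\hat y_j)
+\sum_{j>t}\sum_{a}\sigma_{j,a}f(x_j,a)\Big).
\]
The expectation is over independent uniform signs $\sigma_{j,a}$ and simulated
contexts $x_{t+1:T}$. The objective is linear in the values of $f$, so a convex
oracle maximizes it. Massart's finite class bound gives
$\Phi_0\le\sqrt{2KT\log N}$.

After seeing $x_t$, let $\phi_a(u)$ be the value that $\Phi_t$ would take with
$\hat y_t=a$ and $u_t=u$. Put $\bar p_t(a)=(\phi_a(-1)-\phi_a(1))/2$. Evaluating
both terms on the same draw gives an unbiased estimate of $\bar p_t(a)$ that lies
in $[0,1]$. Let $p_t(a)$ be the average of $T$ such estimates, so that
$\E\max_a|p_t(a)-\bar p_t(a)|\le\sqrt{K/T}$. After playing, set
$u_t=p_t(\hat y_t)-c_t(\hat y_t)$.

The function $\phi_a$ is convex. Hence
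$u\,\bar p_t(a)+\phi_a(u)\le(\phi_a(1)+\phi_a(-1))/2$ for all $u\in[-1,1]$. The
right side is the potential with a random sign on $(t,a)$. By Jensen's
inequality, adding signs for the other actions can only increase it. Therefore
$\E[u_t\bar p_t(\hat y_t)+\Phi_t]\le\E\,\Phi_{t-1}$. We sum over $t$ and use
$\Phi_T\ge-\sum_tu_tf^*(x_t,\hat y_t)$. With realizability, this gives
\[
\E\sum_t\big(p_t(\hat y_t)-f^*(x_t,\hat y_t)\big)^2
=\E\sum_tu_t\big(p_t(\hat y_t)-f^*(x_t,\hat y_t)\big)
\le\sqrt{2KT\log N}+\sqrt{KT}.
\]

Choose $\hat y_t$ by inverse gap weighting with a parameter $\eta>0$. That is,
fix a minimizer $a_t$ of $p_t$, play each $a\ne a_t$ with probability
$1/(K+\eta(p_t(a)-p_t(a_t)))$, and play $a_t$ otherwise.
By~\cite[Lemma~3]{fr20}, the expected regret of the round is at most
$2K/\eta+\frac\eta4\,\E(p_t(\hat y_t)-f^*(x_t,\hat y_t))^2$. Summing over rounds
and taking $\eta=(KT/\log N)^{1/4}$ completes the proof. \qed

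\end{document}
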